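# The Fourth-Root Gap of Ellipsoid-Box Uncertainty Sets for Uncorrelated Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natarajan, Pachamanova and Sim construct a coherent bound on Value-at-Risk (VaR) by intersecting an ellipsoid with the support of the uncertain factors. We determine how far this bound can be improved for uncorrelated, standardized factors supported on a box. As the violation probability $\epsilon$ tends to zero, its largest ratio to the worst-case VaR is asymptotic to $(2/\epsilon)^{1/4}$, and its largest ratio to the worst-case Conditional Value-at-Risk (CVaR) is asymptotic to $(27/(128\epsilon))^{1/4}$. These ratios are maximized over all dimensions, all linear losses, and all boxes whose faces are at distance at least $100\sqrt\epsilon$ from the mean. A condition of this order is necessary. We also give a second order conic uncertainty set of linear size that is within a factor 12 of the exact worst-case CVaR set, for every box and every $\epsilon\le1/4$.

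## 1 Introduction

El Ghaoui et al. [7] showed that the worst-case VaR of a linear loss with known mean and covariance is a robust counterpart over an ellipsoid. The resulting risk measure is not monotone, so it is not coherent in the sense of Artzner et al. [1]. Natarajan, Pachamanova and Sim [9] proved that intersecting the ellipsoid with the convex hull of the support restores coherence and keeps the probability guarantee. Their main example has uncorrelated factors supported on a box.

The same paper describes the exact uncertainty set for worst-case CVaR by means of a moment cone. For a box, testing membership in that cone is NP-hard (Pitowsky [10]). Thus [9] offers a tractable set and an exact set for the same information, without estimating the distance between them. This distance is the room left for improvement, and we determine it. Our results, all for uncorrelated standardized factors on a box, are as follows:

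(a) We find the sharp loss of the ellipsoid-box set as $\epsilon\to0$ (Theorem 3). It is $(1+o(1))(2/\epsilon)^{1/4}$ for VaR and $(1+o(1))(27/(128\epsilon))^{1/4}$ for CVaR, over boxes that extend at least $100\sqrt\epsilon$ from the mean in every coordinate direction. The CVaR statement holds over all boxes once the set is also intersected with a scaled reflection of the support.

(b) We show that one further budget constraint reduces the loss to an absolute constant. The constant is at most 12 for CVaR when $\epsilon\le1/4$ (Theorem 1), and at most 2304 for VaR under the above condition on the box (Theorem 2).

(c) We show that large losses require very asymmetric supports. If $\epsilon\le1/4$ and each factor's upside and downside ranges differ by a factor of at most $\epsilon^{-1/2}-1$, then the set of [9] is already within a factor 12 of the exact CVaR set (Corollary 1).

Later work combines support and covariance information by infimal convolution (Chen et al. [5], Goh and Sim [8]), or treats the covariance as an upper bound (Delage and Ye [6]). The losses in (a) are incurred by every bound that remains valid when the covariance is decreased, as explained in Section 2.2.

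The closest probabilistic results concern pairwise independent Bernoulli variables. Schmidt et al. [13] and Boros and Prékopa [4] give tail bounds for their sum that can improve on Chebyshev's inequality. Ramachandra and Natarajan [11] obtain tight bounds for unions and for identical marginals. Skorski [15] gives the sharp order of moments under limited independence. Our extremal example uses the classical second binomial moment bound from this literature. The main work here is the converse: no choice of dimension, weights or ranges is asymptotically worse than that example.

Section 2 describes the model. Section 3 constructs the improved set. Section 4 proves the sharp bounds and gives a numerical example.

## 2 Worst-Case Risk Measures with Support Information

### 2.1 The Factor Model

Let $\Omega=\prod_{k=1}^n[-a_k,b_k]$ with $a_k,b_k>0$. Let $\mathcal Q$ be the set of distributions of $\tilde z\in\Omega$ with
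$$E\tilde z=0,\qquad E\tilde z\tilde z'=I.$$
This set is nonempty exactly when $a_kb_k\ge1$ for all $k$, which we assume. Probability spaces are enlarged by independent randomization when needed. Throughout,
$$0<\epsilon\le\tfrac14,\qquad \alpha=\sqrt{(1-\epsilon)/\epsilon},\qquad \beta=\epsilon^{-1/2}-1,$$
so that $1\le\beta\le\alpha\le\sqrt3\,\beta$.

We state risk measures in terms of a loss $L$. We set $\mathrm{VaR}_{1-\epsilon}(L)=\min\{t:\mathrm P(L>t)\le\epsilon\}$ and use the standard identities (see, e.g., [12])
$$\mathrm{CVaR}_{1-\epsilon}(L)=\min_\tau\Big\{\tau+\frac1\epsilon E(L-\tau)^+\Big\}=\frac1\epsilon\int_0^\epsilon \mathrm{VaR}_{1-u}(L)\,du=\max_{\mathrm P(A)=\epsilon}E[L\mid A].\tag{1}$$
Let $\mathrm{WVaR}_\epsilon(v)$ and $\mathrm{WCVaR}_\epsilon(v)$ be the suprema of these two risk measures over $\mathcal Q$ for the loss $v'\tilde z$. The robust counterpart risk measure of a set $\mathcal U$ assigns to this loss the value
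$$\eta_{\mathcal U}(v)=\sup_{y\in\mathcal U}v'y.$$
All three quantities measure risk in excess of the expected loss.

### 2.2 Examples of Uncertainty Sets

**The exact set.** Define
$$\mathcal U_\epsilon=\{E[\tilde z\mid A]:\ \tilde z\text{ has a distribution in }\mathcal Q,\ \mathrm P(A)=\epsilon\}.$$
This is the set of [9, Theorem 3] for moments of order two. It contains $0$, and it is convex because we can take mixtures. By (1), $\eta_{\mathcal U_\epsilon}=\mathrm{WCVaR}_\epsilon$.

**The ellipsoid-box set.** The set of [9, Section 4.3] is $\mathcal E_\alpha\cap\Omega$, where $\mathcal E_\alpha=\{y:\|y\|_2\le\alpha\}$.

**The reflected set.** Define
$$\mathcal W_\epsilon=\mathcal E_\alpha\cap\Omega\cap(-\alpha^2\Omega).$$
If $y=E[\tilde z\mid A]\in\mathcal U_\epsilon$, then $y\in\Omega$ and $-y/\alpha^2=E[\tilde z\mid A^c]\in\Omega$. Moreover, $\epsilon v'y=E[v'\tilde z(1_A-\epsilon)]\le\|v\|_2\sqrt{\epsilon(1-\epsilon)}$ for all $v$. Hence $\mathcal U_\epsilon\subseteq\mathcal W_\epsilon$.

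This set is optimal if the covariance is only known to be at most $I$. Indeed, for $y\in\mathcal W_\epsilon$, the distribution with mass $\epsilon$ at $y$ and mass $1-\epsilon$ at $-y/\alpha^2$ has mean zero and covariance $yy'/\alpha^2\preceq I$. For interior $y$, the same construction works with a slightly larger $\epsilon$. Thus every upper bound on VaR or CVaR that is valid for all covariances at most $I$ is at least $\eta_{\mathcal W_\epsilon}$.

We call the box *regular* at level $\epsilon$ if
$$\min(1,a_k,b_k)\ge100\sqrt\epsilon\qquad\text{for all }k.\tag{2}$$
Every fixed box is regular for small enough $\epsilon$. For a regular box, $\mathcal E_\alpha\subseteq-\alpha^2\Omega$, so $\mathcal W_\epsilon=\mathcal E_\alpha\cap\Omega$.

A condition of this order is necessary. Take $n=1$, $v=1$ and $a_1=1/b_1\le1/\alpha$. The ellipsoid-box bound is $\alpha$, while the worst-case VaR is $-a_1<0$. The worst-case CVaR is $\alpha^2a_1$, which can be arbitrarily small.

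## 3 A Nearly Optimal Uncertainty Set

### 3.1 Adding a Budget Constraint

Define
$$\mathcal V_\epsilon=\Big\{y\in\mathcal W_\epsilon:\ \sum_{k=1}^n\frac{(y_k-\beta a_k)^++(-y_k-\beta b_k)^+}{a_k+b_k}\le1\Big\}.\tag{3}$$
The new constraint resembles the budget of Bertsimas and Sim [3]. Here the budget equals one, and only deviations outside $-\beta\Omega$ are charged to it.

Since $\mathcal V_\epsilon\subseteq\Omega$, the associated risk measure is coherent [9, Theorem 4]. The formula for the support function of an intersection gives
$$\eta_{\mathcal V_\epsilon}(v)=\min_{v^1+v^2+v^3+v^4=v}\Big\{\alpha\|v^1\|_2+\eta_\Omega(v^2)+\alpha^2\eta_\Omega(-v^3)+\beta\eta_\Omega(-v^4)+\max_k(a_k+b_k)|v^4_k|\Big\},$$
where $\eta_\Omega(v)=\sum_k\max(b_kv_k,-a_kv_k)$. This is a second order cone program of size $O(n)$.

Changing the sign of a factor only exchanges $a_k$ and $b_k$, so we may always work in the nonnegative orthant. Also, $\mathcal V_\epsilon$ and $\mathcal W_\epsilon$ contain $0$ in their interiors and are closed under moving coordinates toward zero.

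To show that $\mathcal V_\epsilon$ is nearly exact, we must construct distributions in $\mathcal Q$. We use two lemmas.

**Lemma 1** *Suppose $\xi\in\Omega$ has mean zero and uncorrelated coordinates with variances at most one. If $\mathrm P(A)=\epsilon$, then $E[\xi\mid A]\in\mathcal U_\epsilon$.*

**Proof :** Condition on $(\xi,1_A)$. Independently for each $k$, with probability $t_k$, replace $\xi_k$ by a random endpoint of $[-a_k,b_k]$ with conditional mean $\xi_k$. This preserves the means, the cross moments and the conditional mean on $A$. The variance becomes $(1-t_k)E\xi_k^2+t_ka_kb_k$, which equals one for some $t_k\in[0,1]$. ■

The second lemma bounds nonnegative quadratics, uniformly in the dimension and in the asymmetry of the box. Its proof uses a Riesz product and the absorption argument familiar from Nikolskii-type inequalities.

**Lemma 2** *Let $\hat a_k,\hat b_k>0$ satisfy $\hat a_k\hat b_k=1$, and put*
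$$Z=\prod_k\{-\hat a_k,\hat b_k\},\qquad X=\{x:\|x\|_2\le1,\ |x_k|\le\min(\hat a_k,\hat b_k)\text{ for all }k\}.$$
*If $f$ is a multilinear polynomial of degree at most two that is nonnegative on $Z$, then*
$$f(tx)\le(1+5t)^2f(0)\qquad\text{for all }x\in X,\ t\ge0.$$

**Proof :** Let $\zeta\in Z$ have independent coordinates of mean zero. Then $f(0)=Ef(\zeta)$. If this is zero, $f$ vanishes identically, so we may assume $f(0)=1$. By multilinearity, $f\ge0$ on the convex hull of $Z$, which contains $X$. Let $M=\max_Xf$.

With $\gamma_k=\hat b_k-\hat a_k$, we have $\zeta_k^2=1+\gamma_k\zeta_k$, and $|\gamma_kx_k|\le1$ for $x\in X$. Put $R_x=\prod_k(1+x_k\zeta_k)$. Checking monomials gives $E[f(\zeta)R_x]=f(x)$ for every $x\in\mathbb R^n$. Furthermore,
$$R_x^2=R_{x^*}\prod_k(1+x_k^2),\qquad x_k^*=\frac{2x_k+\gamma_kx_k^2}{1+x_k^2}.$$
For $x\in X$ we have $|x_k^*|\le3|x_k|$, so $\pm x^*/3\in X$. The Cauchy–Schwarz inequality with weight $f(\zeta)\ge0$ gives
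$$f(x)^2\le E[f(\zeta)R_x^2]=f(x^*)\prod_k(1+x_k^2)\le e\,f(x^*).$$
Since $f$ is quadratic along lines,
$$f(x^*)=6f(x^*/3)+3f(-x^*/3)-8f(0)\le9M.$$
Thus $M^2\le9eM$, and $M\le25$.

Now write $f(tx)=1+c_1t+c_2t^2$ for $x\in X$. Then $c_2=\frac12(f(x)+f(-x))-1\le25$. Also $0\le f(-x/5)\le2-c_1/5$, so $c_1\le10$. The claim follows. ■

**Theorem 1** *For every box and every $\epsilon\le1/4$,*
$$\mathcal U_\epsilon\subseteq\mathcal V_\epsilon\subseteq12\,\mathcal U_\epsilon.$$
*Hence $\mathrm{WCVaR}_\epsilon\le\eta_{\mathcal V_\epsilon}\le12\,\mathrm{WCVaR}_\epsilon$.*

**Proof :** *The first inclusion.* Let $y=E[\tilde z\mid A]\in\mathcal U_\epsilon$ with $y\ge0$. Only the budget constraint remains to be checked. Put
$$F=\{k:y_k>\beta a_k\},\qquad s_k=\frac{\tilde z_k+a_k}{a_k+b_k}\in[0,1],\qquad S=\sum_{k\in F}s_k.$$
The sum of $s_js_k$ over ordered pairs of distinct indices in $F$ is nonnegative and at least $S^2-S$. It is therefore at least $((S-1)^+)^2$. Its expectation is at most $(ES)^2$, because the factors are uncorrelated. Jensen's inequality on $A$ now gives
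$$E[S\mid A]\le1+\epsilon^{-1/2}ES.$$
This is the constraint in (3).

*The second inclusion.* Let $y\in\mathcal V_\epsilon$ with $y\ge0$. Write $y=y^{(1)}+y^{(2)}$, where $y^{(1)}_k=\min(y_k,\beta a_k)$. By convexity, it suffices to show that $y^{(1)}\in9\,\mathcal U_\epsilon$ and $y^{(2)}\in3\,\mathcal U_\epsilon$.

For $y^{(1)}$ we use the standard duality between limited independence and nonnegative polynomials (see [2]). Choose $(\hat a_k,\hat b_k)$ to be $(a_k,1/a_k)$ if $a_k<1$, $(1/b_k,b_k)$ if $b_k<1$, and $(1,1)$ otherwise. Then $Z\subseteq\Omega$ and $\min(\hat a_k,\hat b_k)=\min(1,a_k,b_k)$. Since $\alpha\ge\beta\ge1$, the point $x=y^{(1)}/\alpha$ lies in $X$.

Put $\bar y=\beta x/5$. As $(1+\beta)^2=1/\epsilon$, Lemma 2 shows that $f(0)-\epsilon f(\bar y)\ge0$ for every multilinear $f$ of degree at most two that is nonnegative on $Z$. By Farkas' lemma, there is a nonnegative measure $\nu$ on the finite set $Z$ such that
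$$\int f\,d\nu=f(0)-\epsilon f(\bar y)$$
for all multilinear $f$ of degree at most two.

Let $\xi$ have distribution $\nu+\epsilon\delta_{\bar y}$. It lies in $\Omega$, has mean zero and uncorrelated coordinates, and equals $\bar y$ on an event of probability $\epsilon$. Since $z_k^2=1+\gamma_kz_k$ on $Z$,
$$E\xi_k^2=1-\epsilon-\epsilon\gamma_k\bar y_k+\epsilon\bar y_k^2\le1-\epsilon+\frac{\sqrt\epsilon}5+\frac1{25}\le1.05.$$
Lemma 1 gives $\bar y/\sqrt{1.05}\in\mathcal U_\epsilon$. Since $5(\alpha/\beta)\sqrt{1.05}<9$, we obtain $y^{(1)}\in9\,\mathcal U_\epsilon$.

For $y^{(2)}$ we use independent factors. Set $\xi_k=0$ when $y^{(2)}_k=0$. For the remaining indices, $a_k\le\beta a_k<b_k$, so (3) gives $\sum_ky^{(2)}_k/b_k\le2$. Put
$$l_k=\frac{y^{(2)}_k}{3\alpha^2}\le a_k,\qquad h_k=\min(b_k,1/l_k).$$
Let the $\xi_k\in\{-l_k,h_k\}$ be independent with mean zero. Their variances are $l_kh_k\le1$. Since $\alpha^{-2}\le1/3$,
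$$\sum_k\frac{l_k}{h_k}\le\sum_k\frac{l_k}{b_k}+\sum_kl_k^2\le\Big(\frac23+\frac19\Big)\alpha^{-2}\le\log(1+\alpha^{-2}).$$
All these variables take their lower values with probability
$$\prod_k(1+l_k/h_k)^{-1}\ge(1+\alpha^{-2})^{-1}=1-\epsilon.$$
Choose $A^c$ inside that event with probability $1-\epsilon$. Then $E[\xi\mid A]=-\alpha^2E[\xi\mid A^c]=y^{(2)}/3$, and Lemma 1 applies. ■

**Corollary 1** *Let $\epsilon\le1/4$. For every box, $\mathcal W_\epsilon\subseteq\kappa\mathcal V_\epsilon$, where*
$$\kappa=\max\Big(1,\tfrac12\sqrt{1+\epsilon^{-1/2}}\Big)\le\epsilon^{-1/4}.$$
*If $\max(a_k/b_k,b_k/a_k)\le\beta$ for all $k$, then $\mathcal E_\alpha\cap\Omega=\mathcal V_\epsilon\subseteq12\,\mathcal U_\epsilon$.*

**Proof :** Let $y\in\mathcal W_\epsilon$ with $y\ge0$. Since $(s-t)^+\le s^2/(4t)$ for $t>0$, the budget used by $y/\kappa$ is at most
$$\sum_k\frac{y_k^2}{4\kappa^2\beta a_kb_k}\le\frac{\alpha^2}{4\kappa^2\beta}\le1.$$
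In the second statement, $\Omega\subseteq-\beta\Omega\subseteq-\alpha^2\Omega$, so the reflection and the budget are both redundant. ■

### 3.2 Probability Guarantees

A set that is only required to bound VaR could be smaller than $\mathcal U_\epsilon$. For regular boxes it can gain at most a constant factor.

**Theorem 2** *Let $K=2304$. If the box is regular at level $\epsilon$, then*
$$\mathrm{WVaR}_\epsilon\le\eta_{\mathcal V_\epsilon}\le K\,\mathrm{WVaR}_\epsilon.$$
*In particular, every closed convex set $\mathcal U$ with $\eta_{\mathcal U}\ge\mathrm{WVaR}_\epsilon$ contains $\mathcal V_\epsilon/K$.*

**Proof :** The first inequality follows from Theorem 1. Put $\epsilon_1=K\epsilon=48^2\epsilon$, with corresponding parameters $\alpha_1,\beta_1$. By (2), $\epsilon_1\le\frac14\min(1,a_k^2,b_k^2)$ for all $k$. Hence $\mathcal E_{\alpha_1}\subseteq-\alpha_1^2\Omega$. Also
$$\beta/96\le\alpha/96\le\tfrac12\epsilon_1^{-1/2}\le\beta_1\le\alpha_1.$$
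It follows that $\mathcal V_\epsilon\subseteq96\,\mathcal V_{\epsilon_1}$. Theorem 1 at both levels gives
$$\mathrm{WCVaR}_\epsilon\le\eta_{\mathcal V_\epsilon}\le\tfrac K2\,\mathrm{WCVaR}_{\epsilon_1}.\tag{4}$$
Split the integral in (1) for level $\epsilon_1$ at $u=\epsilon$, and take suprema over $\mathcal Q$. This gives
$$\mathrm{WCVaR}_{\epsilon_1}\le\Big(1-\frac1K\Big)\mathrm{WVaR}_\epsilon+\frac1K\mathrm{WCVaR}_\epsilon.$$
By (4), the last term is at most $\frac12\mathrm{WCVaR}_{\epsilon_1}$. Therefore $\mathrm{WVaR}_\epsilon\ge\frac12\mathrm{WCVaR}_{\epsilon_1}\ge\eta_{\mathcal V_\epsilon}/K$. ■

## 4 Sharp Bounds on the Possible Improvement

Corollary 1 gives the order $\epsilon^{-1/4}$ as an upper bound. To find the exact constants, we need to know how often pairwise independent rare events can combine to produce a large loss.

### 4.1 Clustering Rare Events

For a vector $u$ and an index set $J$, write $u(J)=\sum_{k\in J}u_k$. When all weights equal one, the cheapest way to exceed one is to let events occur in pairs. The next lemma achieves the same efficiency for arbitrary weights, up to a term controlled by the largest probability. It does so by adding to each pair an independent random set that favors the smaller weights.

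**Lemma 3** *Let $0<p_k\le\pi$ and $0\le u_k\le1$ for $k$ in a finite set. Put*
$$\lambda=\sum_kp_k,\qquad m=\sum_ku_k^2p_k,\qquad\bar m=(m-4\pi)^+,$$
*and suppose $4\lambda\le g\le1$. Then there is a random set $J$ such that, for all $k\ne l$,*
$$\mathrm P(k\in J)=p_k,\qquad\mathrm P(k,l\in J)=\frac{p_kp_l}g,\qquad\mathrm P(J=\{k\})\ge\frac{p_k}2,$$
*and*
$$\mathrm P(u(J)>1)\ge\frac{\bar m^2}{2g},\qquad E(u(J)-1)^+\ge\frac{\bar m^2}{2g}.\tag{5}$$

**Proof :** We first construct a measure $\sigma$ on nonempty sets that accounts for (5). If $\bar m=0$, take $\sigma=0$. Otherwise put $s=\sum_ku_kp_k\ge m>4\pi$ and $r=m/s\in(0,1]$.

Draw two independent indices $i,j$, each equal to $k$ with probability $u_kp_k/s$. Independently, draw a set $D$ that includes each $k$ independently with probability $(1-u_k)p_k/s$. Let
$$J_0=\{i,j\}\cup D,\qquad Y=u_i+u_j+u(D).$$
With $t=\sum_ku_k^3p_k/s\le r$, we have
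$$EY=1+r,\qquad\operatorname{Var}Y\le2(t-r^2)+(r-t)\le2r(1-r).$$
The one-sided Chebyshev inequality gives
$$\mathrm P(Y>1)\ge\frac{r^2}{r^2+2r(1-r)}=\frac r{2-r}\ge\max(r^2,r/2).$$

To account for repeated indices, put $N=1_{\{i=j\}}+1_{\{i\in D\}}+1_{\{j\in D\}}$. Then $u(J_0)\ge Y-N$, and
$$EN=\sum_k\frac{(2u_k-u_k^2)p_k^2}{s^2}\le\frac{2\pi}s=\frac{2\pi r}m.$$
Consequently,
$$\mathrm P(u(J_0)>1)\ge\Big(1-\frac{4\pi}m\Big)\frac r{2-r}\ge\frac{\bar m}mr^2,\qquad E(u(J_0)-1)^+\ge r-\frac{2\pi r}m\ge\frac{\bar m}mr^2.$$
Let $\sigma$ be $s^2/(2g)$ times the distribution of $J_0$. It contributes at least $m\bar m/(2g)\ge\bar m^2/(2g)$ to each quantity in (5).

It remains to complete $\sigma$ to a distribution. For $k\ne l$, a union bound gives
$$s^2\,\mathrm P(k,l\in J_0)\le p_kp_l\big[2u_ku_l+2u_k(1-u_l)+2u_l(1-u_k)+(1-u_k)(1-u_l)\big]\le2p_kp_l.$$
Also $\mathrm P(k\in J_0)\le2p_k/s$. Thus, in either case, $\sigma$ gives mass at most $p_kp_l/g$ to the sets containing $k$ and $l$, and at most $\lambda p_k/g$ to those containing $k$.

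Add mass to each set $\{k,l\}$ until its pair total equals $p_kp_l/g$. The sets containing $k$ now have mass at most $2\lambda p_k/g\le p_k/2$. Add mass to $\{k\}$ until that total equals $p_k$. The total mass is then at most $\lambda\le1$, and we assign the remainder to the empty set. ■

### 4.2 The Fourth-Root Law

**Theorem 3** *As $\epsilon\to0$, the following hold, with suprema over all $n$ and all $v\ne0$.*

*(a) Over all boxes, and also over the boxes that are regular at level $\epsilon$,*
$$\sup\frac{\eta_{\mathcal W_\epsilon}(v)}{\mathrm{WCVaR}_\epsilon(v)}=(1+o(1))\Big(\frac{27}{128\,\epsilon}\Big)^{1/4}.$$

*(b) Over the boxes that are regular at level $\epsilon$,*
$$\sup\frac{\eta_{\mathcal W_\epsilon}(v)}{\mathrm{WVaR}_\epsilon(v)}=(1+o(1))\Big(\frac2\epsilon\Big)^{1/4}.$$

*For regular boxes, the numerator is the ellipsoid-box bound $\eta_{\mathcal E_\alpha\cap\Omega}(v)$.*

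**Proof :** Put $\theta=\epsilon^{1/8}$, so that $\epsilon^{-1/4}=\theta^{-2}$, and assume $\theta\le1/4$. We will use
$$\max_{x\ge0}\frac{\sqrt x}{1+x^2/2}=\Big(\frac{27}{128}\Big)^{1/4},\quad\text{attained at }x=\sqrt{2/3}.\tag{6}$$

*Lower bounds.* Fix $x>0$ and take
$$p=\theta^7,\qquad n=\lfloor x\theta^{-3}\rfloor,\qquad a_k=\frac1{b_k}=\sqrt{\frac p{1-p}},\qquad v_k=\sqrt{p(1-p)}.$$
The box is regular for small $\theta$. Under every distribution in $\mathcal Q$ we have $E(\tilde z_k+a_k)(b_k-\tilde z_k)=0$, so each factor takes only its two extreme values. Hence $v'\tilde z=S-np$, where $S$ counts $n$ pairwise independent events of probability $p$. The second binomial moment bound [13] gives
$$\mathrm P(S>1)\le E(S-1)^+\le E\binom S2\le\frac{x^2\epsilon}2.$$
Thus $\mathrm{WCVaR}_\epsilon(v)\le1+x^2/2$, and $\mathrm{WVaR}_\epsilon(v)\le1$ if $x=\sqrt2$. Both risk measures are positive by Theorems 1 and 2.

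The point with all coordinates $\alpha/\sqrt n=O(\theta^{-5/2})$ lies in $\mathcal W_\epsilon$ for small $\theta$, because $b_k\sim\theta^{-7/2}$. Therefore
$$\eta_{\mathcal W_\epsilon}(v)=\alpha\sqrt{np(1-p)}=(1+o(1))\sqrt x\,\theta^{-2}.$$
The choices $x=\sqrt{2/3}$ and $x=\sqrt2$ give the two lower bounds.

*Reduction of the upper bounds to rare events.* From now on, all implied constants are absolute. Let $T=\mathrm{WCVaR}_\epsilon(v)$ in case (a) and $T=\mathrm{WVaR}_\epsilon(v)$ in case (b). In both cases, Theorems 1 and 2 give
$$0<\mathrm{WCVaR}_\epsilon(v)\le\eta_{\mathcal V_\epsilon}(v)\le KT.\tag{7}$$
Assume $v\ge0$, and choose $y\ge0$ in $\mathcal W_\epsilon$ with $v'y=\eta_{\mathcal W_\epsilon}(v)$. For an index set $F$, let $y_F$ denote $y$ with the coordinates outside $F$ set to zero.

Take $F=\{k:y_k>\theta^{-5}a_k\}$. Since $\beta\ge\theta^{-4}/2$, the point $(\theta/2)y_{F^c}$ uses no budget in (3). By (7),
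$$v'y_{F^c}\le2KT/\theta.\tag{8}$$
This is negligible compared with $\theta^{-2}T$. It remains to bound $v'y_F$, and we may assume $F$ is nonempty.

For $k\in F$, define
$$\hat b_k=\max(y_k,1/a_k)\le b_k,\qquad\hat a_k=1/\hat b_k\le a_k,\qquad\ell_k=\hat a_k+\hat b_k,$$
$$p_k=\hat a_k/\ell_k,\qquad q_k=y_k/\ell_k,\qquad w_k=v_k\ell_k.$$
We have $p_k\le\hat b_k^{-2}\le\min(a_k^2,a_k/y_k)$. Also $q_k/p_k=\max(y_k^2,y_k/a_k)\le\alpha^2$ and $q_k^2/p_k\le y_k^2$. Since $a_k<\theta^5y_k$ and $\|y\|_2^2\le1/\epsilon$, it follows that
$$p_k\le\theta^5,\qquad\sum_Fp_k\le\theta^2,\qquad q_k\le\frac{p_k}\epsilon,\qquad\sum_F\frac{q_k^2}{p_k}\le\frac1\epsilon.\tag{9}$$

Let $\mathcal P$ be the set of distributions of random sets $J\subseteq F$ for which the events $\{k\in J\}$ are pairwise independent with probabilities $p_k$. For such $J$, the factors
$$\tilde z_k=\ell_k1_{\{k\in J\}}-\hat a_k,\qquad k\in F,\tag{10}$$
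are standardized, uncorrelated and within their ranges. Their contribution to the loss is $w(J)-\Delta$. By Corollary 1 and (7),
$$\Delta=\sum_Fv_k\hat a_k\le\theta^5v'y\le K\theta^3T.$$

For a threshold $\tau>0$, put $u_k=\min(1,w_k/\tau)$. Define $m$ and $\bar m$ as in Lemma 3 with $\pi=\theta^5$, and set $x=\bar m/\sqrt\epsilon$. By Cauchy–Schwarz and (9), $\sum_Fu_kq_k\le\sqrt{m/\epsilon}$. Since $m\le\bar m+4\theta^5$,
$$v'y_F=\sum_Fw_kq_k\le\tau\sqrt x\,\theta^{-2}+2\tau\theta^{-3/2}+\sum_Fq_k(w_k-\tau)^+.\tag{11}$$

*Upper bound in (a).* Complete (10) with independent standardized factors outside $F$, each within its range. Adding an independent loss of mean zero cannot decrease CVaR, by (1) and Jensen's inequality. Thus $\mathrm{CVaR}_{1-\epsilon}(w(J))\le T+\Delta$ throughout $\mathcal P$.

The function $\tau+\epsilon^{-1}E(w(J)-\tau)^+$ is continuous, convex in $\tau\in[0,w(F)]$, and affine on the compact convex set $\mathcal P$. By the minimax theorem [14], a single $\tau\ge0$ makes it at most $T+\Delta$ on all of $\mathcal P$. After increasing $\tau$ by $\theta T$, we have $\tau>0$ and
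$$\tau+\frac1\epsilon E(w(J)-\tau)^+\le T_1:=T+\Delta+\theta T\qquad\text{throughout }\mathcal P.$$

Apply this to the distribution of Lemma 3 with $g=1$. Since $w(J)\ge\tau u(J)$, inequality (5) gives $\tau(1+x^2/2)\le T_1$. The singleton probabilities and (9) give
$$\sum_Fq_k(w_k-\tau)^+\le\frac1\epsilon\sum_Fp_k(w_k-\tau)^+\le2T_1.$$
As $T_1=(1+O(\theta))T$, combining (6), (8) and (11) yields
$$v'y\le\Big[\Big(\frac{27}{128}\Big)^{1/4}\theta^{-2}+O(\theta^{-3/2})\Big]T.$$

*Upper bound in (b).* For VaR, we must prevent the factors outside $F$ from cancelling the loss. Choose these factors independent, standardized and within their ranges, and let $L=\sum_{k\notin F}v_k\tilde z_k$. Breaking ties at random, choose an event $G$ of probability $\theta$ and a number $t$ such that $L\ge t$ on $G$ and $L\le t$ off $G$. By (1), Jensen's inequality and (7),
$$E[L\mid G]\le\mathrm{CVaR}_{1-\epsilon}(L)\le\mathrm{WCVaR}_\epsilon(v)\le KT.$$
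Hence $0=EL\le\theta KT+(1-\theta)t$, so $t\ge-2\theta KT$. Set
$$\tau=T+\Delta+2\theta KT=(1+O(\theta))T.$$

We now place all joint occurrences of the rare events inside $G$. A similar concentration of pair probabilities on one event is used in [11, Section 2]. Conditionally on $1_G$ and the factors outside $F$, draw $J$ as follows:

- On $G$, use the distribution of Lemma 3 with $g=\theta$. This is allowed because $4\sum_Fp_k\le4\theta^2\le\theta$.
- Off $G$, let $J=\{k\}$ with probability $p_k$, and let $J$ be empty otherwise.

In both cases the conditional probability of $\{k\in J\}$ is $p_k$. The factors (10) are therefore uncorrelated with those outside $F$. For $k\ne l$, the unconditional probability of $\{k,l\in J\}$ is $p_kp_l$. Thus the full factor vector has a distribution in $\mathcal Q$.

On $G\cap\{w(J)>\tau\}$, the loss $w(J)-\Delta+L$ exceeds $T$. By the definition of $T$, this event has probability at most $\epsilon$. Inequality (5) then gives $\bar m^2/2\le\epsilon$, that is, $x\le\sqrt2$.

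Let $H=\{k\in F:w_k>\tau\}$. The singleton probabilities similarly give $(\theta/2)\sum_Hp_k\le\epsilon$. By (9),
$$\sum_H\frac{y_k}{a_k+b_k}\le\sum_Hq_k\le\frac2\theta,$$
so $(\theta/2)y_H\in\mathcal V_\epsilon$. The last term of (11) is thus at most $v'y_H\le2KT/\theta$. Combining (8) and (11) yields
$$v'y\le\big[2^{1/4}\theta^{-2}+O(\theta^{-3/2})\big]T.$$
■

### 4.3 A Numerical Example: Uncorrelated Defaults

Consider 14 loans of unit size with uncorrelated defaults, each of probability $p=1.04\%$, and take $\epsilon=1\%$. The factors are the standardized default indicators, and the loss is the number of defaults $S$. This value of $\epsilon$ is outside the range of (2), so we compute the entries of Table 1 directly. They include the expected loss $np=0.1456$.

**Table 1:** Required capital at the 99% level.

| Risk measure | Formula | Capital |
|---|---|---|
| Ellipsoid-box set [9] | $np+\alpha\sqrt{np(1-p)}$ | 3.92 |
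| Budgeted set $\mathcal V_\epsilon$ | $1+np/\sqrt\epsilon$ | 2.46 |
| Worst-case CVaR | $1+\binom n2p^2/\epsilon$ | 1.98 |
| Worst-case VaR | $1$ | 1.00 |

For the first two rows, symmetry allows us to optimize over points with equal coordinates. The last two rows are upper bounds because $E\binom S2=\binom n2p^2<\epsilon$. Both are attained by the distribution that gives probability $p^2$ to each pair of defaults, $p-13p^2$ to each single default, and the remainder to no default.

In this example, intersecting the ellipsoid with the support has no effect. The budget constraint uses the same information and lowers the capital by about 37%.

## 5 Concluding Remarks

For uncorrelated factors on regular boxes, the ellipsoid-box bound can be improved by a factor of order $\epsilon^{-1/4}$ and no more, and we have found the leading constants for both VaR and CVaR. The gap arises because uncorrelated rare events seldom occur together, which the variance of their sum does not reveal. One budget constraint captures this restriction up to an absolute factor.

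We have not optimized the constants 12, 100 and 2304. In particular, the general VaR guarantee of Theorem 2 requires $\epsilon\le10^{-4}$, whereas the CVaR guarantee of Theorem 1 holds for all $\epsilon\le1/4$. The results cover correlated returns that are affine functions of uncorrelated factors, as in [9]. They do not cover an arbitrary covariance matrix imposed directly on the coordinates of the box.

## References

[1] Artzner, P., F. Delbaen, J.-M. Eber, D. Heath. 1999. Coherent measures of risk. *Mathematical Finance* **9**, 203–228.

[2] Benjamini, I., O. Gurel-Gurevich, R. Peled. 2012. On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

[3] Bertsimas, D., M. Sim. 2004. The price of robustness. *Operations Research* **52**, 35–53.

[4] Boros, E., A. Prékopa. 1989. Closed form two-sided bounds for probabilities that at least r and exactly r out of n events occur. *Mathematics of Operations Research* **14**, 317–342.

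[5] Chen, W., M. Sim, J. Sun, C.-P. Teo. 2010. From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Operations Research* **58**, 470–485.

[6] Delage, E., Y. Ye. 2010. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research* **58**, 595–612.

[7] El Ghaoui, L., M. Oks, F. Oustry. 2003. Worst-case Value-at-Risk and robust portfolio optimization: A conic programming approach. *Operations Research* **51**, 543–556.

[8] Goh, J., M. Sim. 2010. Distributionally robust optimization and its tractable approximations. *Operations Research* **58**, 902–917.

[9] Natarajan, K., D. Pachamanova, M. Sim. 2005. Constructing risk measures from uncertainty sets. Working paper, whose numbering is used here. Published version: *Operations Research* **57** (2009), 1129–1141.

[10] Pitowsky, I. 1991. Correlation polytopes: Their geometry and complexity. *Mathematical Programming* **50**, 395–414.

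[11] Ramachandra, A. K., K. Natarajan. 2022. Tight probability bounds with pairwise independence. arXiv:2006.00516.

[12] Rockafellar, R. T., S. Uryasev. 2002. Conditional Value-at-Risk for general loss distributions. *Journal of Banking and Finance* **26**, 1443–1471.

[13] Schmidt, J. P., A. Siegel, A. Srinivasan. 1995. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics* **8**, 223–250.

[14] Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* **8**, 171–176.

[15] Skorski, M. 2022. Tight Chernoff-like bounds under limited independence. arXiv:2209.01587.
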